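# A Short Proof of the Replication Bounds for Controlling Data Access Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—A storage system keeps each of $n$ objects on $d$ of its $n$ nodes, and must serve random object demands without loading any node beyond a threshold. Aktaş and Soljanin studied how fast $d$ must grow for this to succeed with probability tending to one. Their demands are i.i.d., with mean below the threshold and a tail of Gaussian order from both sides. They found that order $(\log n)^{1/3}$ is necessary for every storage design. They also found that order $\log n$ is necessary and sufficient for the clustering and cyclic designs, and sufficient for the block and random designs. Their analysis uses scan statistics and treats the designs one at a time. We give a short, self-contained proof for the same kind of demands. Sufficiency follows for all four designs from one rule: each node divides its capacity among its objects in proportion to their demands. The proof also closes the gap between the bounds. Order $\sqrt{\log n}$ is necessary for every design. A large enough multiple of $\sqrt{\log n}$ is sufficient for the random design, and for balanced designs in which any two objects share at most two nodes. Order $(\log n)^{1/3}$ is therefore never sufficient for these demands, which answers their open question.

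**Index Terms**—Distributed storage, load balancing, replication, proportional sharing.

## I. Introduction

**Motivation:** An overloaded storage node slows down every request that depends on it. Replication helps, because the demand for an object can be divided among the nodes holding its copies. Copies are expensive, however, so one wants to know how few are enough and where to place them.

Aktaş and Soljanin [1] addressed this question for four designs, called *clustering*, *cyclic*, *block* and *random*. Their main result is a set of necessary and sufficient growth rates for the replication factor $d$. It is summarized in [1, Table I] and assembled from Corollaries 2, 3, 6 and 7 and Lemma 12 of that paper. We show that it follows from a few elementary inequalities.

**Prior and Related work:** In the *dynamic setting*, requests are assigned to nodes as they arrive. Godfrey [2] showed that logarithmically many choices per request give good balance there, even when the choices are structured. We work in the *static setting*, where all demands are known before they are assigned. Two approaches have been taken in this setting.

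The first compares the system with moving sums of consecutive demands. It appears in [3] for demands drawn uniformly from a simplex, and in [1] for i.i.d. demands. For the cyclic and block designs, the argument of [1] has four steps:

1. Convex combinations of specially chosen demand vectors give bounds in terms of a circular scan statistic.
2. The circular statistic is compared with a linear one.
3. The Poisson approximation of Dembo and Karlin [4] is applied.
4. Tails of sums are estimated with a theorem of Zhang and Zhou [5].

The clustering design is handled by an exact formula and the same tail theorem. For the random design, sufficiency is obtained after constraining the placement.

The second approach applies the max-flow min-cut theorem and shows that no subset of objects is a bottleneck. It is used for queueing networks [6], production systems [7], [8] and distributed caches [9]. The closest result is due to Tsitsiklis and Xu [6, Lemmas 3.2 and 3.3]. They show that suitable expanders of degree at most $d$ serve any demands whose total is a fixed fraction of the capacity and whose maximum is a small multiple of $d$. For Gaussian tails, this already implies that *some* allocation with $O(\sqrt{\log n})$ copies per object works. Our argument needs neither flows nor expansion, and looks only at overlaps between pairs of objects.

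Its ingredients are classical. Proportional sharing is one normalization step of Sinkhorn's matrix scaling [10], and iterated proportional rules for matching are analyzed in [11]. The inequality with which we analyze that step is the one behind de Caen's bound on the size of a union [12] and its weighted forms [13]. Our contribution is the observation that a single step gives the right order of $d$ for the designs of [1].

**Contributions and Organization:** We assume i.i.d. demands with mean below the load threshold and a tail of Gaussian order, as specified in Sec. II-B. We show that the load requirement is met whenever $n$ explicit linear combinations of the demands are at most the threshold. One Chernoff bound then gives sufficiency for all four designs. Necessity comes from a single object, or a run of $d$ objects, with too much demand. None of the works above is invoked in the proofs.

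Table I compares the conclusions with those of [1]. That paper also ranks the designs at a fixed system size, largely by simulation. We do not address the ranking.

Sec. II describes the model. Sec. III defines the performance metric and gives the sufficient condition. Sec. IV bounds the performance of the designs and states the main theorem. Sec. V concludes.

**TABLE I.** Order of $d$ needed to meet the load requirement with probability tending to one, under the demand assumptions of Sec. II-B.

| Design | Necessary in [1] | Sufficient in [1] | Necessary here | Sufficient here |
|---|---|---|---|---|
| Arbitrary | $(\log n)^{1/3}$ | – | $\sqrt{\log n}$ | – |
| Clustering, cyclic | $\log n$ | $\log n$ | $\log n$ | $\log n$ |
| Block, random | $(\log n)^{1/3}$ | $\log n$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |
| Any balanced | $(\log n)^{1/3}$ | – | $\sqrt{\log n}$ | $\log n$ |
| Balanced, overlaps at most 2 | $(\log n)^{1/3}$ | – | $\sqrt{\log n}$ | $\sqrt{\log n}$ |

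"Sufficient" means that a large enough constant multiple suffices. Exact block designs exist only for $d\approx\sqrt n$; see Remark 4.

## II. System Model

### A. Storage and Access Model

We use the model of [1, Sec. V]. There are $n$ objects and $n$ nodes. A *$d$-choice allocation* stores object $i$ on a set $C_i$ of $d$ nodes, called its *service choices*. It is *balanced* if every node stores exactly $d$ objects. The *overlap* of objects $i$ and $j$ is $|C_i\cap C_j|$, and the largest overlap is
$$
\Lambda=\max_{i\ne j}|C_i\cap C_j|\le d .
$$

Object $i$ has a demand $\rho_i\ge0$, which may be divided in any way among the nodes of $C_i$. The *load* of a node is the total amount it receives. We fix a threshold $m>0$ and call the demands *feasible* if some division gives every node a load of at most $m$.

### B. Offered Load Model

The demands are independent copies of a nonnegative random variable $\rho$, and are independent of the allocation. The law of $\rho$ does not depend on $n$. Write
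$$
\mu=\mathbb E[\rho],\qquad Q(x)=\Pr\{\rho>x\},\qquad \phi(t)=\mathbb E[e^{t\rho}].
$$
The main theorem assumes that $\mu<m$ and that, for some constants $c_1,c_2>0$,
$$
e^{c_1t^2}\le\phi(t)\le e^{c_2t^2}\qquad\text{for all } t\ge1. \tag{1}
$$
For example, (1) holds for the absolute value of a centered Gaussian variable.

*Remark 1.* In [1, Theorem 3], the inequalities (1) are required for all $t>0$. No nonnegative demand meets that requirement literally. If $\mu>0$, then $\phi(t)\ge e^{\mu t}>e^{c_2t^2}$ for small $t$, and if $\mu=0$, then $\phi\equiv1$. What the proof in [1] uses is the same requirement for the centered demand $\rho-\mu$. This implies (1) with $c_2+\mu$ in place of $c_2$, so our assumption covers theirs. △

**Lemma 1.** *Under (1), there are constants $a,A>0$ such that, for all sufficiently large $x$,*
$$
e^{-Ax^2}\le Q(x)\le e^{-ax^2}. \tag{2}
$$

*Proof.* See Appendix A.

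### C. Note on the Proofs and the Notation

All proofs are collected in the Appendix. Logarithms are natural. Constants may depend on $m$ and on the law of $\rho$, but not on $n$, $d$ or the allocation. In limits, $d$ is a function of $n$, and $n\to\infty$ through values for which the design exists.

## III. Storage Service Performance

### A. Data Access Performance

**Definition 1** ([1])**.** The *robustness* $\mathcal P$ of a system is the probability that its demands are feasible. For a random allocation, the probability is also over the allocation.

### B. Feasibility in Terms of Service Choice Overlaps

Suppose that each node divides its budget $m$ among its objects in proportion to their demands. An object then fares badly only if its nodes are crowded on average. We measure this crowding by
$$
W_i=\frac1{d^2}\sum_{j=1}^n|C_i\cap C_j|\,\rho_j . \tag{3}
$$

**Lemma 2.** *In any $d$-choice allocation, the demands are feasible if $W_i\le m$ for every $i$.*

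*Proof.* See Appendix B.

*Remark 2.* In a balanced allocation the weights in (3) sum to one, so $W_i$ is an average of demands. If overlapping objects share all their nodes, it averages $d$ demands. If they share only one node, it averages $d^2-d+1$ demands. This is why the first kind of design calls for $d$ of order $\log n$, while the second calls for $d^2$ of order $\log n$. △

## IV. Storage with Replication

### A. Storage Designs

The four designs of [1] are as follows. The first three are balanced.

**Clustering design:** Here $d$ divides $n$. Objects and nodes are both cut into consecutive groups of size $d$. Each object is stored on all nodes of the corresponding group.

**Cyclic design:** $C_i=\{i,i+1,\dots,i+d-1\}$, with indices modulo $n$.

**Block design:** The allocation is balanced, and any two objects share exactly one node. This forces $n=d^2-d+1$.

**Random design:** The sets $C_i$ are independent, uniformly random $d$-element sets of nodes. This is the model analyzed in [1, Sec. V-H]. A construction from random permutations is also described in [1, Sec. V-B], and Appendix F extends the main theorem to it.

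### B. Robustness of a Given Storage Allocation

The next two lemmas hold for all $n$ and $d$.

**Lemma 3.** *For every demand distribution and every $d$-choice allocation,*
$$
\mathcal P\le\exp\bigl(-n\,Q(md)\bigr). \tag{4}
$$
*For the clustering and cyclic designs, we also have*
$$
\mathcal P\le\exp\bigl(-\lfloor n/d\rfloor\,Q(2m)^d\bigr). \tag{5}
$$

*Proof.* See Appendix C.

Both bounds compare the demand of a set of objects with the capacity of its nodes, as [1] does. In particular, (4) follows from the case $s=1$ of [1, Lemma 6]. The exponent $1/3$ arises there from taking $s=d$.

**Lemma 4.** *Suppose that $\mu<m$ and that $\phi(t_0)<\infty$ for some $t_0>0$. Let $\varepsilon=(m-\mu)/2$. There is a constant $\kappa>0$ such that every balanced allocation, and also the random design, satisfies*
$$
1-\mathcal P\le\Pr\{\Lambda>\lambda\}+n\,Q(\varepsilon d)+n\,e^{-\kappa d^2/\lambda}\qquad\text{for all }\lambda\ge1. \tag{6}
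$$

*Proof.* See Appendix D.

### C. Bounds on the Replication Factor

**Theorem 1.** *Suppose that $\mu<m$ and that (1) holds. There are constants $\delta,K>0$ such that the following hold as $n\to\infty$.*

*(a) For any $d$-choice allocations, $\mathcal P\to0$ if $d\le\delta\sqrt{\log n}$.*

*(b) For the clustering and cyclic designs, $\mathcal P\to0$ if $d\le\delta\log n$.*

*(c) For the random design and for all balanced allocations, including the clustering, cyclic and block designs, $\mathcal P\to1$ if $d\ge K\log n$.*

*(d) For the random design and for all balanced allocations with $\Lambda\le2$, including the block design, $\mathcal P\to1$ if $d\ge K\sqrt{\log n}$.*

*Proof.* See Appendix E.

*Remark 3.* Parts (a)–(c) give all the necessary and sufficient conditions of [1]. The statement there that $d=\Omega(\log n)$ is sufficient must refer to a large enough constant, since a small one fails by (b). Part (a) answers the open question of [1] in the negative. Part (d) proves that order $\log n$ is not necessary for the random design, a possibility that the bounds of [1] leave open.

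The theorem is unchanged if loads must be strictly below $m$. Parts (a) and (b) carry over at once, and (c) and (d) can be applied with a threshold between $\mu$ and $m$. △

*Remark 4.* An exact block design has $d\ge\sqrt n$. Asking whether it needs logarithmic $d$ therefore makes sense only if "exactly one shared node" is relaxed, for instance to "at most one". Part (d) covers this relaxation, and such allocations exist with $d=\lceil K\sqrt{\log n}\,\rceil$ for all large $n$.

A standard example, valid for $n\ge2^d$, is
$$
C_i=\{\,i+2^r \bmod n:\ 0\le r<d\,\}.
$$
The differences $2^r-2^s$ with $r\ne s$ are distinct integers in $(-n/2,n/2)$, so they are distinct modulo $n$. Hence this balanced allocation has $\Lambda\le1$. △

*Remark 5.* Each part uses less than (1). Part (a) uses only the lower bound in (2), and (b) uses only $Q(2m)>0$. Besides $\mu<m$, part (c) uses only a finite exponential moment, and (d) uses only the upper bound in (2). Thus (a)–(c) also hold for exponential demands with $\mu<m$. Part (d) does not, since (4) then forces order $\log n$ for every design. △

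## V. Conclusions

We derived the replication bounds of [1] from proportional sharing and one Chernoff bound. For i.i.d. demands with mean below the threshold and a tail of Gaussian order, the required replication factor has order $\log n$ for the clustering and cyclic designs. It has order $\sqrt{\log n}$ for the random design and for balanced designs with overlaps of at most two nodes, and no design achieves a smaller order. We did not optimize the constants, and we do not claim that proportional sharing attains the best ones.

## Appendix

### A. Proof of Lemma 1

Let $x$ be large. Markov's inequality with $t=x/(2c_2)\ge1$ gives $Q(x)\le e^{c_2t^2-tx}=e^{-x^2/(4c_2)}$.

The lower bound is the usual Paley–Zygmund argument. Take $t=2x/c_1\ge1$, so that $c_1t^2=2tx$. Splitting $\mathbb E[e^{t\rho}]$ at $\rho=x$ and applying Cauchy–Schwarz to the upper part gives
$$
e^{2tx}\le\phi(t)\le e^{tx}+\sqrt{\phi(2t)\,Q(x)} .
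$$
For large $x$ we have $e^{2tx}-e^{tx}\ge1$. Hence $Q(x)\ge1/\phi(2t)\ge e^{-16c_2x^2/c_1^2}$. ∎

### B. Proof of Lemma 2

Let $\ell_v=\sum_{j:\,v\in C_j}\rho_j$ be the total demand of the objects stored on node $v$. Then $\sum_{v\in C_i}\ell_v=d^2W_i$.

Node $v$ offers the amount $m\rho_i/\ell_v$ to each object $i$ that it stores and that has $\rho_i>0$. Its offers total at most $m$. By the inequality between the harmonic and arithmetic means, the offers made to such an object total
$$
m\rho_i\sum_{v\in C_i}\frac1{\ell_v}\;\ge\;\frac{m\rho_i\,d^2}{\sum_{v\in C_i}\ell_v}\;=\;\frac{m\rho_i}{W_i}\;\ge\;\rho_i .
$$
Every object can therefore be served within the offers it receives. ∎

### C. Proof of Lemma 3

An object with demand above $md$ cannot be served by its $d$ nodes. By independence, $\mathcal P\le(1-Q(md))^n$.

In the clustering or cyclic design, take the first $\lfloor n/d\rfloor$ disjoint runs of $d$ consecutive objects. Each run is stored on fewer than $2d$ nodes, so it cannot be served if all its demands exceed $2m$. By independence, $\mathcal P\le(1-Q(2m)^d)^{\lfloor n/d\rfloor}$.

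Both claims now follow from $1-y\le e^{-y}$. ∎

### D. Proof of Lemma 4

Since $\phi(t)=1+\mu t+o(t)$ as $t\downarrow0$, we can fix $t>0$ such that
$$
\kappa:=(\mu+\varepsilon)t-(\phi(t)-1)>0 .
$$
Put
$$
N=\frac{d^2}{\lambda},\qquad y_{ij}=\min\Bigl\{\frac{|C_i\cap C_j|}{\lambda},\,1\Bigr\},\qquad Y_i=\sum_{j\ne i}y_{ij}\rho_j .
$$
If $\Lambda\le\lambda$, then $W_i=\rho_i/d+Y_i/N$. Since $m=\mu+2\varepsilon$, Lemma 2 shows that the demands are feasible unless $\Lambda>\lambda$, or some $\rho_i>\varepsilon d$, or some $Y_i>(\mu+\varepsilon)N$. By the union bound, it remains to show that $\Pr\{Y_i>(\mu+\varepsilon)N\}\le e^{-\kappa N}$ for each $i$.

Fix $i$ and condition on $C_i$. The weights $y_{ij}$, $j\ne i$, are then independent of one another and of the demands. In a fixed balanced allocation they are simply constants. Each node of $C_i$ stores $d-1$ other objects in the balanced case, and $(n-1)d/n$ on average in the random case. In both cases $\sum_{j\ne i}\mathbb E[y_{ij}]\le N$.

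By convexity, $e^{yz}\le1+y(e^z-1)$ for $0\le y\le1$. Therefore
$$
\mathbb E[e^{tY_i}]\le\prod_{j\ne i}\Bigl(1+\mathbb E[y_{ij}]\,(\phi(t)-1)\Bigr)\le e^{N(\phi(t)-1)} .
$$
Markov's inequality gives $\Pr\{Y_i>(\mu+\varepsilon)N\}\le e^{-\kappa N}$. ∎

### E. Proof of Theorem 1

Take $\delta$ small, $K$ large, and then $n$ large.

**(a)** By (2), $Q(md)\ge Q(m\delta\sqrt{\log n})\ge n^{-Am^2\delta^2}\ge n^{-1/2}$. Then (4) gives $\mathcal P\le e^{-\sqrt n}\to0$.

**(b)** By (2), $Q(2m)>0$, so $Q(2m)^d\ge n^{\delta\log Q(2m)}\ge n^{-1/2}$. Then (5) gives $\mathcal P\le\exp(-\lfloor n/d\rfloor/\sqrt n)\to0$.

**(c)** Take $\lambda=d$ in (6), so that the first term vanishes. Markov's inequality applied to the second term gives
$$
1-\mathcal P\le n\,\phi(t_0)\,e^{-t_0\varepsilon d}+n\,e^{-\kappa d}.
$$
This tends to zero when $K\min\{t_0\varepsilon,\kappa\}>1$.

**(d)** By (c), we need only consider those $n$ with $d<K\log n$. Take $\lambda=2$ in (6). For a balanced allocation with $\Lambda\le2$, the first term vanishes. In the random design, two given objects are both stored on three given nodes with probability at most $(d/n)^6$. There are at most $n^5$ choices of objects and nodes, so $\Pr\{\Lambda>2\}\le d^6/n$. In either case, (2) gives
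$$
1-\mathcal P\le\frac{d^6}{n}+n\,e^{-a\varepsilon^2d^2}+n\,e^{-\kappa d^2/2}.
$$
This tends to zero when $K^2\min\{a\varepsilon^2,\kappa/2\}>1$. ∎

### F. Random Design Built from Permutations

This subsection is needed only for the alternative construction of the random design. Copies are placed in $d$ rounds by bijections $f_0,\dots,f_{d-1}$ from objects to nodes. The first is arbitrary. Each later one is uniform among the *admissible* bijections, those that give no object a node it already has.

Part (a) of Theorem 1 applies to every allocation. The outcome here is balanced, so conditioning on it and averaging gives (6), and hence (c). For (d), we need $\Pr\{\Lambda>2\}\to0$ when $d<K\log n$. We use a standard switching argument. Relabeling the nodes does not change $\Lambda$, so we may take $f_0$ to be uniform too.

Fix objects $i\ne j$, a node $v$ and a round $r$. Condition on the earlier rounds and on $f_r(j)$. Given an admissible $f_r$ with $f_r(i)=v$, exchange its values at $i$ and at an object $k\notin\{i,j\}$. The result is admissible unless $k$ already has $v$ or $i$ already has $f_r(k)$. This leaves at least $n-2-2(d-1)=n-2d$ choices of $k$. The result determines $k$, as the object now sent to $v$, and so it determines $f_r$. Hence the conditional probability that $f_r(i)=v$ is at most $1/(n-2d)$. By averaging, the same bound holds without conditioning on $f_r(j)$.

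Storing two given objects on three given nodes takes six placements, whose rounds can be chosen in at most $d^6$ ways. Revealing the placements in order of their rounds shows that each choice has probability at most $(n-2d)^{-6}$. Thus
$$
\Pr\{\Lambda>2\}\le\frac{n^5d^6}{(n-2d)^6}\to0 . \qquad∎
$$
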